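# Greedy Pricing with Demand Covariates Is Asymptotically Efficient without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices a product for $T$ periods. Demand is linear in the price and in $m$ observed covariates, and the firm knows the mean demand at one incumbent price. Qiang and Bayati (2016) proved that greedy iterated least squares (GILS) has regret $O(\log T)$ in this model. Their proof uses a separation condition, which excludes in advance the uninformative estimate at which a greedy policy can stall. It therefore leaves open whether covariates prevent incomplete learning.

We show that they do. Suppose that shocks are sub-Gaussian and that the uninformative slope lies inside the admissible interval. Two covariates, or one irrelevant covariate, give GILS expected regret $O(\log T)$ at every other slope. With no covariates its regret is linear, already for Gaussian shocks. At interior parameters we find the exact coefficient of $\log T$, and we prove that it is locally minimax optimal under Gaussian shocks. Finally, when the true slope is at distance $|\eta|$ from the uninformative one, GILS pays a one-time cost of order $\eta^{-4}$ up to logarithmic factors, and this exponent is sharp.

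*Key words:* dynamic pricing, demand covariates, incomplete learning, asymptotic efficiency

## 1. Introduction

A seller who does not know her demand curve can fit it by least squares, charge the best price for the fitted curve, and repeat. This policy is called greedy iterated least squares (GILS). Its weakness is *incomplete learning*: a wrong estimate may recommend a price that produces no evidence against that estimate.

Qiang and Bayati (2016), henceforth QB, studied GILS when demand covariates are observed and the mean demand at an incumbent price is known. Their main result (their Theorem 2) bounds the regret by $C\log T$. The proof assumes that, for *every* parameter the seller considers possible, the mean optimal price is bounded away from the incumbent price. Each greedy price is then informative, and the same proof works with no covariates at all. The condition fails whenever the seller is unsure whether the incumbent price is too high or too low. QB note that it fails in their hotel data, where they still observe logarithmic regret.

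This paper improves their theorem in three ways.

First, *we remove the separation condition*. For sub-Gaussian shocks, GILS has logarithmic expected regret even though it can reach the uninformative estimate. The policy is unchanged, and it needs no lower bound on the gap between the incumbent and optimal prices. The covariates are responsible for this, since without them the regret is linear.

Second, *we determine the leading constant*. At interior parameters the regret is $(C^*(\theta)+o(1))\log T$ for an explicit $C^*(\theta)$, and a lower bound for all policies has the same constant. In the separated case we need only finite variance, as QB do.

Third, *we measure the cost of escaping from the uninformative estimate*. We give a finite-time bound that is uniform in the gap, and show that its dependence on the gap is sharp for GILS up to logarithmic factors.

### 1.1. Organization of the paper

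Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 discusses their limits. Appendix A contains the proofs.

## 2. Related Literature

The inconsistency of iterated least squares was shown by Lai and Robbins (1982), and in pricing by den Boer and Zwart (2014) and Keskin and Zeevi (2014). Keskin and Zeevi (2018) show that certainty-equivalence estimates of a scalar sensitivity can converge to an uninformative fixed point. Our Theorem 4 is a version of their phenomenon, included for contrast.

Keskin and Zeevi (2014) introduced the incumbent-price problem and obtained regret of order $\log T$, given a known separation between the incumbent and optimal prices. Broder and Rusmevichientong (2012) obtained this order for a greedy policy in well-separated demand families. QB added covariates, and we use their model and policy.

The closest results without a known separation are those of Bu et al. (2022). With no covariates and unlimited data at the incumbent price, their optimistic algorithm has regret $\widetilde O(\min\{\sqrt T,\delta^{-2}\log T\})$. Here $\delta$ is the unknown price gap and the tilde hides further logarithms. Their guarantee for the myopic policy requires dispersed historical prices and a separation certified by the offline data. Zhang et al. (2025) extend the optimistic approach to covariates and biased offline data, again up to logarithmic factors. Theorem 2 below needs neither optimism nor a certified separation, and it is exact to first order.

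Greedy policies also succeed in contextual bandits with diverse or smoothed contexts (Kannan et al. 2018, Bastani et al. 2021). Those arguments, like that of QB, bound the conditional second moment matrix of the regressors from below. In our problem this matrix is singular at the uninformative estimate, whatever the covariate distribution, so a different argument is needed.

We use several classical ideas. The observation that estimation noise can itself excite a design goes back to Lai and Robbins (1979). The residual recursions are standard in stochastic regression (Lai and Wei 1982). Lemma 2 is a discrete analogue of the Itô–Tanaka formula (Revuz and Yor 1999, Chapter VI). Theorem 1 uses the van Trees method (Gill and Levit 1995), which Keskin and Zeevi (2014) applied to pricing. The change of measure at an uninformative price in Theorem 3(b) follows Broder and Rusmevichientong (2012).

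## 3. Problem Formulation

### 3.1. Model Setting

In period $t$ the seller observes $x_t\in\mathbb R^m$, charges $p_t\in[\underline p,\overline p]$, and observes
$$D_t=a'+\beta(p_t-p_0)+\gamma\cdot x_t+\varepsilon_t .$$
The incumbent price $p_0>0$ and its mean demand $a'>0$ are known. The covariates are i.i.d. and bounded, with mean zero and positive definite covariance $\Sigma$. The shocks are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$. The unknown parameter $\theta=(\beta,\gamma)$ belongs to
$$\Theta=[b_{\min},b_{\max}]\times\{\gamma:\|\gamma\|\le r_{\max}\},\qquad b_{\min}<b_{\max}<0,\quad r_{\max}>0 .$$

Expected revenue is maximized at
$$p^*(\theta,x)=p_0+\delta(\beta)+\frac{\gamma\cdot x}{2|\beta|},\qquad \delta(\beta)=\frac{p_0(\beta-\beta_0)}{2|\beta|},\qquad \beta_0=-\frac{a'}{p_0}.$$
As in QB, this price is assumed feasible for all $\theta\in\Theta$ and all possible $x$. We call the known number $\beta_0$ the *uninformative slope*. A seller who believes it chooses $p_t-p_0$ as a linear function of $x_t$, which confounds $\beta$ with $\gamma$. We write
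$$\eta=\beta-\beta_0 .$$

**Remark 1.** The proof of QB uses $|\delta(\cdot)|\ge\delta_0>0$ on the whole interval $[b_{\min},b_{\max}]$; see the inequality following their condition (8). This is equivalent to $\beta_0\notin[b_{\min},b_{\max}]$, which is what we mean by *separation*. In their display (8) itself, the two endpoints appear to be interchanged.

### 3.2. Pricing Policies and Performance Metric

A policy $\pi$ chooses $p_t$ from past observations, $x_t$, and possibly an independent random seed. Let $\mathcal F_t$ be generated by the seed and $(x_i,\varepsilon_i)_{i\le t}$. Since revenue is quadratic in the price, the expected regret is
$$\Delta^\pi_\theta(T)=|\beta|\sum_{t=1}^T\mathbb E\big[(p_t-p^*(\theta,x_t))^2\big].$$

### 3.3. Greedy Iterated Least Squares (GILS)

Put $z_t=p_t-p_0$ and $u_t=(z_t,x_t)\in\mathbb R^{m+1}$. Let $V_t=\sum_{i\le t}u_iu_i^\top$ and $S_t=\sum_{i\le t}u_i\varepsilon_i$. The least squares estimate is
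$$\hat\theta_t=(\hat\beta_t,\hat\gamma_t)=\theta+V_t^{-1}S_t .$$
Let $\vartheta_t=(\tilde\beta_t,\tilde\gamma_t)$ be its Euclidean projection onto $\Theta$. The GILS policy $\pi^g$ charges $p_{t+1}=p^*(\vartheta_t,x_{t+1})$ for $t\ge m+1$. We keep the initialization assumption of QB throughout.

**Assumption 1.** The first $m+1$ prices make $V_{m+1}$ invertible almost surely.

## 4. Analysis of the Regret

For $\beta\ne\beta_0$ define
$$C^*(\theta)=\frac{\sigma^2}{4|\beta|}\left[m+\frac{4a'^2+\gamma^\top\Sigma\gamma}{(a'+\beta p_0)^2}\right].$$

### 4.1. Lower Bound Analysis

**Theorem 1 (Local lower bound).** *Let $m\ge0$, let the shocks be Gaussian, and let $\theta$ be an interior point of $\Theta$ with $\beta\neq\beta_0$. For every neighborhood $\mathcal N\subset\Theta$ of $\theta$,*
$$\liminf_{T\to\infty}\ \inf_\pi\ \sup_{\theta'\in\mathcal N}\frac{\Delta^\pi_{\theta'}(T)}{\log T}\ \ge\ C^*(\theta).$$

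### 4.2. Greedy Policy is Asymptotically Efficient

The following assumption describes the non-separated case.

**Assumption 2.** We have $b_{\min}<\beta_0<b_{\max}$, the shocks are sub-Gaussian, and
$$m\ge2,\qquad\text{or}\qquad m=1\ \text{ and }\ 2|\beta_0||\gamma|<(|\beta|+|\beta_0|)\,r_{\max}. \tag{1}$$

For $m\geq2$, condition (1) places no restriction on $\theta$. For $m=1$ it holds whenever $|\gamma|\le r_{\max}/2$. Its purpose is to prevent the projection from erasing the fluctuations of $\hat\gamma_t$.

**Theorem 2 (GILS is asymptotically efficient).** *Let $m\ge1$ and let $\theta\in\Theta$ have $\beta\ne\beta_0$. Suppose that either $\beta_0\notin[b_{\min},b_{\max}]$ or Assumption 2 holds. Then $\Delta^{\pi^g}_\theta(T)=O(\log T)$. If $\theta$ is also an interior point of $\Theta$, then*
$$\lim_{T\to\infty}\frac{\Delta^{\pi^g}_\theta(T)}{\log T}=C^*(\theta),$$
*uniformly on compact sets of such parameters.*

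By this uniformity, GILS attains the bound of Theorem 1 as $\mathcal N$ shrinks. The constant of QB grows like $\delta_0^{-4}$ and $\lambda_{\min}(\Sigma)^{-2}$ as these quantities become small. In contrast, $C^*(\theta)$ involves neither of them, and it does not depend on $\Theta$.

Here is an informal outline of the proof. Suppose that $\hat\beta_t$ is stalled near $\beta_0$. Sampling noise still moves $\hat\gamma_t$ by about $t^{-1/2}$. These movements supply only about $\log t$ units of information on $\beta$, which is far too little. However, their absolute values sum to about $\sqrt t$. We show that this much movement, combined with the feedback from estimates to prices, forces $\hat\beta_t$ to make many excursions away from $\beta_0$. The excursions supply about $t^{1/3}$ units of information, which eventually suffices to reject $\beta_0$.

The same argument gives a finite-time bound. Let $L_\eta=\log(2+1/|\eta|)$.

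**Theorem 3 (Cost of escape).** *Let Assumption 2 hold on a compact set $\Theta'\subset\Theta$. For $m\geq2$ one may take $\Theta'=\Theta$.*

*(a) There is a constant $C$ such that, for all $\theta\in\Theta'$ and $T\ge2$,*
$$\Delta^{\pi^g}_\theta(T)\le C\min\left\{T^{2/3}\log^{7/3}T,\ \ \frac{\log T}{\eta^2}+\frac{L_\eta^{7}}{\eta^4}\right\}.$$
*The second entry is infinite when $\eta=0$.*

*(b) For Gaussian shocks there is $c>0$ such that, whenever $\gamma=0$, $0<|\eta|\le c$ and $T\ge\eta^{-6}$,*
$$\Delta^{\pi^g}_\theta(T)\ge c\,\eta^{-4}L_\eta^{-12}.$$

### 4.3. Irrelevant Covariates Rescue Greedy

QB proposed adding covariates that are unrelated to demand, which they called astrology reports. The next two statements show that this device changes the order of the regret.

**Theorem 4 (No covariates).** *Let $m=0$, $b_{\min}<\beta_0<b_{\max}$ and $\beta\neq\beta_0$, and let the shocks be Gaussian. Then $\liminf_T\Delta^{\pi^g}_\theta(T)/T>0$.*

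**Corollary 1.** *In the market of Theorem 4, suppose that $b_{\min}<\beta<b_{\max}$ and that the seller adds $m\ge1$ irrelevant covariates to the regression. Then*
$$\Delta^{\pi^g}_\theta(T)=\left(\frac{\sigma^2a'^2}{|\beta|(a'+\beta p_0)^2}+\frac{m\sigma^2}{4|\beta|}+o(1)\right)\log T .$$

This is Theorem 2 with $\gamma=0$. The first term is the lower bound of Theorem 1 for the market without covariates. Each irrelevant covariate adds $\sigma^2/(4|\beta|)$ to it.

## 5. Conclusions and Discussion

With an incumbent price, covariates allow GILS to leave the uninformative estimate and attain the best first-order regret. The escape can be slow. Taking $\eta=T^{-1/6}$ in Theorem 3 shows that, for $\gamma=0$, the worst-case regret over $\beta$ is $T^{2/3}$ up to logarithms. Deliberate exploration achieves $\widetilde O(\sqrt T)$ (Ban and Keskin 2021, Bu et al. 2022), so it remains useful when the incumbent price is nearly optimal.

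We make no claim when $\beta_0$ is an endpoint of the admissible interval, or when $\beta_0$ is interior, $m=1$ and (1) fails. Both cases depend on the seller's own choice of $\Theta$ and of the covariates. We also do not treat heavy-tailed shocks without separation, or the non-i.i.d. extension in QB. The logarithmic powers in Theorem 3 are not optimized.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. Except where stated, they do not depend on time or on $\theta\in\Theta'$.

### A.1. Proof of Theorem 1

We first identify $C^*$. Let $q=\gamma/(2|\beta|)$, $\delta=\delta(\beta)$, and
$$u^*(x)=(\delta+q\cdot x,\ x),\qquad \mathcal I(\theta)=\mathbb E[u^*(x)u^*(x)^\top],$$
$$g_\theta(x)=\nabla_\theta p^*(\theta,x)=\frac1{2|\beta|}\Big(\frac{a'}{|\beta|}+2q\cdot x,\ x\Big).$$
With $P=\begin{pmatrix}\delta&q^\top\\0&I\end{pmatrix}$ we have $\mathcal I(\theta)=P\,\mathrm{diag}(1,\Sigma)P^\top$, which is positive definite when $\beta\ne\beta_0$. Also,
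$$P^{-1}g_\theta(x)=\frac1{2|\beta|}\Big(\frac{a'/|\beta|+q\cdot x}{\delta},\ x\Big).$$
Consequently
$$|\beta|\sigma^2\,\mathbb E\big[g_\theta(x)^\top\mathcal I(\theta)^{-1}g_\theta(x)\big]=\frac{\sigma^2}{4|\beta|}\Big[\frac{a'^2/\beta^2+q^\top\Sigma q}{\delta^2}+m\Big]=C^*(\theta). \tag{2}$$

Draw $\theta'$ from a smooth density $\mu$ with finite Fisher information matrix $\mathcal I_\mu$, supported in a ball of small radius $\rho$ about $\theta$ inside $\mathcal N$. In the rest of this proof, expectations include $\theta'$. Let $\bar{\mathcal I}$ and $\bar g(x)$ be the $\mu$-averages of $\mathcal I(\theta')$ and $g_{\theta'}(x)$.

It suffices to consider policies whose Bayes regret is at most $(C^*(\theta)+1)\log T$. For these, Cauchy–Schwarz gives
$$\|\mathbb EV_t-t\bar{\mathcal I}\|\le C\sum_{i\le t}\mathbb E|p_i-p^*(\theta',x_i)|\le C\sqrt{t\log T},\qquad t\le T.$$
The score of the joint density of $\theta'$ and the first $t$ observations is $\Psi_t=\nabla\log\mu(\theta')+S_t/\sigma^2$. Uniformly over these policies and over $\log^2T\le t<T$,
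$$\mathbb E[\Psi_t\Psi_t^\top]=\mathcal I_\mu+\sigma^{-2}\,\mathbb EV_t=t\sigma^{-2}(\bar{\mathcal I}+o(1)).$$

Let $p_{t+1}(x)$ be the price that would be charged if $x_{t+1}=x$. Integration by parts in $\theta'$ gives
$$\mathbb E[(p_{t+1}(x)-p^*(\theta',x))\Psi_t]=\bar g(x).$$
By Cauchy–Schwarz,
$$\mathbb E\big[(p_{t+1}(x)-p^*(\theta',x))^2\big]\ge\bar g(x)^\top\big(\mathbb E[\Psi_t\Psi_t^\top]\big)^{-1}\bar g(x).$$
Average over $x$ and sum over $\log^2T\le t<T$. The Bayes regret is at least
$$(1-o(1))(|\beta|-\rho)\,\sigma^2\,\mathbb E\big[\bar g(x)^\top\bar{\mathcal I}^{-1}\bar g(x)\big]\log T .$$
Letting $\rho\to0$ and using (2) completes the proof. ∎

### A.2. Proof of Theorem 2

**Least squares identities.** For $t\ge m+1$ define
$$A_t=\sum_{i\le t}x_ix_i^\top,\qquad w_t=A_t^{-1}\sum_{i\le t}x_iz_i,\qquad e_t=A_t^{-1}\sum_{i\le t}x_i\varepsilon_i,$$
$$J_t=\sum_{i\le t}(z_i-w_t\cdot x_i)^2,\qquad M_t=\sum_{i\le t}(z_i-w_t\cdot x_i)\varepsilon_i,\qquad N_t=M_t+\eta J_t .$$
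Thus $J_t>0$ is the price variation that the covariates do not explain. Partitioned regression gives
$$\hat\beta_t-\beta=\frac{M_t}{J_t},\qquad \hat\beta_t-\beta_0=\frac{N_t}{J_t},\qquad \hat\gamma_t=\gamma+e_t-(\hat\beta_t-\beta)w_t. \tag{3}$$

Let $v_{t+1}=z_{t+1}-w_t\cdot x_{t+1}$ and $h_{t+1}=x_{t+1}^\top A_t^{-1}x_{t+1}$. The recursive least squares formulas are
$$w_{t+1}-w_t=A_{t+1}^{-1}x_{t+1}v_{t+1},\qquad J_{t+1}-J_t=\frac{v_{t+1}^2}{1+h_{t+1}}, \tag{4}$$
$$d_t:=N_{t+1}-N_t=\frac{v_{t+1}(\varepsilon_{t+1}+\eta v_{t+1}-e_t\cdot x_{t+1})}{1+h_{t+1}}. \tag{5}$$
Formula (5) is the polarization of the second formula in (4), because $N_t$ is the residual cross-product of the responses $z_i$ and $\varepsilon_i+\eta z_i$.

Write $\delta_t=\delta(\tilde\beta_t)$ and $q_t=\tilde\gamma_t/(2|\tilde\beta_t|)$. Under GILS, $v_{t+1}=\delta_t+(q_t-w_t)\cdot x_{t+1}$. Define $s_t\ge0$ by
$$s_t^2=\mathbb E[v_{t+1}^2\mid\mathcal F_t]=\delta_t^2+(q_t-w_t)^\top\Sigma(q_t-w_t).$$
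Then
$$|\delta_t|\le s_t,\qquad \|q_t-w_t\|\le Cs_t,\qquad |v_{t+1}|\le Cs_t. \tag{6}$$
Under Assumption 2, the number $s_*=\min\{|\delta(b_{\min})|,|\delta(b_{\max})|\}$ is positive. If $s_t<s_*$, then $\tilde\beta_t$ is not an endpoint of the interval. Hence
$$s_t<s_*\quad\Longrightarrow\quad\hat\beta_t=\tilde\beta_t\ \text{ and }\ |\hat\beta_t-\beta_0|\le Cs_t. \tag{7}$$

**Probabilistic tools.** We use three standard facts.

(F1) Suppose that $\mathbb Ee^{\lambda\varepsilon_1}\le e^{\lambda^2R^2/2}$ for all $\lambda$, and that each vector $a_i$ is determined before $\varepsilon_i$ is drawn. Put $U_k=I+\sum_{i\le k}a_ia_i^\top$. With probability at least $1-\alpha$, for all $k$,
$$\Big\|U_k^{-1/2}\sum_{i\le k}a_i\varepsilon_i\Big\|^2\le R^2\log(\det U_k/\alpha^2).$$
This is Theorem 1 of Abbasi-Yadkori et al. (2011).

(F2) For a finite adapted sequence $X_i\in[0,\bar X]$, with probability at least $1-\alpha$,
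$$\sum_iX_i\ge\tfrac12\sum_i\mathbb E[X_i\mid\text{past}]-\bar X\log(1/\alpha).$$
This follows from $e^{-y}\le1-y/2$ on $[0,1]$ and Markov's inequality for the resulting supermartingale.

(F3) If $\mathbb EX^4\le C(\mathbb EX^2)^2$, then $\mathbb P\{|X|\ge\frac12(\mathbb EX^2)^{1/2}\}\ge c$. This is the Paley–Zygmund inequality. By (6), it applies to $v_{t+1}$ given $\mathcal F_t$. For sub-Gaussian shocks it also applies to $a_0+\sum_ia_i\varepsilon_i$, uniformly over deterministic coefficients.

Let $n$ be large and put $\ell=\log n$. "With high probability" means with probability at least $1-Cn^{-2}$. Let $\mathcal G_n$ be the event that, for all $\ell^2\le t\le4n$,
$$\|A_t-t\Sigma\|\le C\sqrt{t\ell}, \tag{8}$$
$$\|e_t\|\le C\sqrt{\ell/t},\qquad |M_t|\le C\sqrt{\ell(1+J_t)}. \tag{9}$$
Hoeffding's inequality gives (8) with high probability. Since prices and covariates are bounded, (8) implies
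$$A_t\succeq t\Sigma/2,\qquad h_{t+1}\le C/t\le1,\qquad\|w_t\|\le C,\qquad s_t\le C. \tag{10}$$
For sub-Gaussian shocks, (9) follows from (F1) with $a_i=x_i$ and with $a_i=u_i$. For the second bound, note that $y=(1,-w_t)$ satisfies $M_t=y\cdot S_t$ and $y^\top V_ty=J_t$. So $\mathcal G_n$ holds with high probability under Assumption 2.

When we apply (F2) to quantities of period $t+1$, we multiply them by the indicator that (8) holds at time $t$. This makes them bounded and changes nothing on $\mathcal G_n$.

The main step is the following proposition. We first deduce the theorem from it.

**Proposition 1.** *Let Assumption 2 hold on a compact set $\Theta'$. There are constants $c,C,C_0$ such that, for all $\theta\in\Theta'$ and all $t\ge C$, with probability at least $1-Ct^{-2}$,*
$$J_t\ge c\,t^{1/3}\log^{-4/3}t,\qquad\text{and}\qquad J_t\ge c\,\eta^2t\quad\text{if }\ t\eta^6\ge C_0\log^7t .$$

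**Logarithmic regret.** In this paragraph and the next two, constants may depend on a lower bound for $|\eta|$. Under Assumption 2, Proposition 1 gives $\mathbb P\{J_t<ct\}=O(t^{-2})$. The same holds under separation with only finite variance. In that case $s_i\ge\delta_0$ for all $i$, so it suffices to apply (F2) to $v_{i+1}^2$ over $t/2\le i<t$ and use (4) and (8). Next,
$$(y_1,y_2)^\top V_t(y_1,y_2)=y_1^2J_t+(y_2+y_1w_t)^\top A_t(y_2+y_1w_t).$$
By (10), the event $E_t=\{\lambda_{\min}(V_t)\ge ct\}$ therefore has probability $1-O(t^{-2})$. Projection does not increase the distance to $\theta$, and $\Theta$ is bounded, so
$$t\|\vartheta_t-\theta\|^2\le C\|S_t\|^2/t+Ct\,\mathbf 1_{E_t^c}. \tag{11}$$
We have $\mathbb E\|S_t\|^2=\sigma^2\mathbb E\operatorname{tr}V_t\le Ct$, and $p^*$ is Lipschitz in $\theta$. The regret in period $t+1$ is thus $O(1/t)$, which proves the first assertion.

**The exact constant.** Let $\theta$ be interior. By (11), $\mathbb E\|u_t-u^*(x_t)\|\to0$, so $V_t/t\to\mathcal I(\theta)$ in $L^1$. The Lindeberg condition holds for $S_t$, because the $u_i$ are bounded and the shocks are i.i.d. with finite variance. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $S_t/\sqrt t\Rightarrow N(0,\sigma^2\mathcal I(\theta))$. The projection is inactive with probability tending to one, so
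$$\sqrt t(\vartheta_t-\theta)\Rightarrow N(0,\sigma^2\mathcal I(\theta)^{-1}).$$
Moreover, $\mathbb E\|S_t\|^2/t\to\sigma^2\operatorname{tr}\mathcal I(\theta)$, which is the second moment of the limit of $S_t/\sqrt t$. Hence $\|S_t\|^2/t$ is uniformly integrable, and so is the left side of (11). Since $x_{t+1}$ is independent of $\vartheta_t$, the delta method and (2) give
$$t\,|\beta|\,\mathbb E\big[(p_{t+1}-p^*(\theta,x_{t+1}))^2\big]\to C^*(\theta). \tag{12}$$

All the preceding bounds are uniform on the compact sets in the theorem, and the central limit theorem holds for triangular arrays. So (12) also holds along any parameter sequence $\theta^{(t)}\to\theta$. As $C^*$ is continuous, the convergence is uniform on these sets. Summing over $t$ proves the theorem. ∎

#### A.2.1. Proof of Proposition 1

We compare two bounds on $\Lambda=\sum_{t=n}^{2n-1}s_t$. Both hold under the assumptions of the proposition.

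**Lemma 1.** *With high probability, $\Lambda\ge c\sqrt{n/\ell}$.*

**Lemma 2.** *Fix $K>0$. Let $j$ be deterministic, with $\ell\le j\le n$ and $\eta^2j\le K\ell$. With high probability, $J_{2n}\le j$ implies $\Lambda\le C(j\ell)^{3/2}$, where $C$ may depend on $K$.*

By (3) and (9), we can choose $K\ge(b_{\max}-b_{\min})^2$ so large that, on $\mathcal G_n$ and for $n\le i\le4n$,
$$J_i\ge K\ell/\eta^2\quad\Longrightarrow\quad|\hat\beta_i-\beta|\le|\eta|/2 . \tag{13}$$
Take $n=\lfloor t/3\rfloor$ and
$$j=\min\{K\ell/\eta^2,\ c_1n^{1/3}\ell^{-4/3}\}.$$
If $c_1$ is small enough, the two bounds on $\Lambda$ are incompatible. So $J_{2n}>j$ with high probability. If $j$ equals the second entry, the first claim follows because $J$ is nondecreasing.

Now suppose that $j$ equals the first entry. This is the case whenever $t\eta^6\ge C_0\log^7t$ with $C_0$ large, and it implies $\eta^2n\ge cn^{2/3}$. By (13), $|\tilde\beta_i-\beta_0|\ge|\eta|/2$ for $2n\le i<3n$. Hence $s_i\ge c|\eta|$ in these periods. By (4) and (F2), with high probability,
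$$J_t\ge\tfrac12\sum_{i=2n}^{3n-1}v_{i+1}^2\ge c\eta^2n-C\ell\ge c\eta^2t .$$
This proves both claims in this case. ∎

#### A.2.2. Proof of Lemma 1

*Step 1: a small $\Lambda$ forces a component of $e_t$ to be nearly constant.* Work on $\mathcal G_n$. By (4), (6) and (10),
$$\|w_t-w_n\|\le C\Lambda/n,\qquad n\le t\le2n. \tag{14}$$
We construct an $\mathcal F_n$-measurable unit vector $\xi$ and scalar $\zeta$, with $|\zeta|\le C$ on $\mathcal G_n$, such that
$$|\xi\cdot e_t-\zeta|\le C(s_t+\Lambda/n),\qquad n\le t<2n. \tag{15}$$
The left side is bounded, so only periods with $s_t<s_*$ need checking. In these periods $\hat\beta_t$ and $\hat\gamma_t$ are bounded, by (3) and (7).

Suppose that $m\ge2$. Choose $\xi$ orthogonal to $w_n$ and put $\zeta=-\xi\cdot\gamma$. Projection onto a centered ball is a rescaling, so $\hat\gamma_t=\lambda_tq_t$ with
$$\lambda_t=2|\tilde\beta_t|\max\{1,\|\hat\gamma_t\|/r_{\max}\}\le C.$$
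By (3),
$$\xi\cdot e_t-\zeta=\lambda_t\,\xi\cdot(q_t-w_t)+(\lambda_t+\hat\beta_t-\beta)\,\xi\cdot(w_t-w_n).$$
Now (6) and (14) give (15).

Suppose that $m=1$. Put $b=|\beta|+|\beta_0|$, $\xi=1$ and $\zeta=bw_n-\gamma$. Let $\Pi$ be the projection onto $[-r_{\max},r_{\max}]$, and define
$$\phi(w)=2|\beta_0|w-\Pi(\gamma+e_t+\eta w).$$
Since $\eta=|\beta_0|-|\beta|$, the function $\phi$ is continuous and piecewise linear, with slopes $2|\beta_0|$ or $b$. Let $w^\circ=(\gamma+e_t)/b$, so that $\gamma+e_t+\eta w^\circ=2|\beta_0|w^\circ$. For large $n$, this number lies in $[-r_{\max},r_{\max}]$ by (1), (9) and compactness of $\Theta'$. Thus $\phi(w^\circ)=0$.

By (3), $\gamma+e_t+\eta w_t=\hat\gamma_t+(\hat\beta_t-\beta_0)w_t$. Also $\Pi(\hat\gamma_t)=2|\tilde\beta_t|q_t$. So (6) and (7) give $|\phi(w_t)|\le Cs_t$, and therefore $|w_t-w^\circ|\le Cs_t$. Since $e_t-\zeta=b(w^\circ-w_n)$, (15) follows from (14).

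In both cases, summing (15) yields
$$\sum_{t=n}^{2n-1}|\xi\cdot e_t-\zeta|\le C\Lambda . \tag{16}$$

*Step 2: this component fluctuates.* We no longer restrict to $\mathcal G_n$. Condition on $\mathcal F_n$ and on the whole covariate sequence, assumed to satisfy (8). Then $\xi$ and $\zeta$ are fixed, and the shocks after period $n$ are still i.i.d.

Let $k=\lfloor n/(K_1\ell)\rfloor$, where $K_1$ is a constant chosen below. Take at least $K_1\ell/2$ disjoint blocks $\mathcal B=(t_0,t_0+k]$ inside $(n,2n)$. For each block,
$$X_{\mathcal B}:=\sum_{t\in\mathcal B}(\xi\cdot e_t-\zeta)=a_0+\sum_{i\in\mathcal B}a_i\varepsilon_i,\qquad a_i=\sum_{t=i}^{t_0+k}\xi^\top A_t^{-1}x_i,$$
where $a_0$ is determined by the shocks up to $t_0$. By (8), uniformly in $i$,
$$a_i=\big(\xi^\top\Sigma^{-1}x_i+o(1)\big)\sum_{t=i}^{t_0+k}\frac1t .$$
On the first half of the block, the last sum is at least $k/(4n)$. The sum of $x_ix_i^\top$ over that half is $(k/2)(\Sigma+o(1))$, by (8) and $\sqrt{n\ell}=o(k)$. Hence $\sum_{i\in\mathcal B}a_i^2\ge ck^3/n^2$.

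By (F3), given the earlier shocks, $|X_{\mathcal B}|\ge ck^{3/2}/n$ with probability at least $c_2$. The constant $c_2>0$ depends only on the law of the shocks. By (F2), this inequality holds for at least $c_2K_1\ell/4-2\ell$ blocks, with high probability. Choose $K_1=12/c_2$. The left side of (16) is then at least $c\,\ell k^{3/2}/n\ge c\sqrt{n/\ell}$. Intersecting with $\mathcal G_n$ proves the lemma. ∎

#### A.2.3. Proof of Lemma 2

Let $f(y)=\int_0^{|y|}\log(1+nr)\,dr$. Then $f\ge0$, $|f'(y)|=\log(1+n|y|)$ and $f''(y)=1/(|y|+1/n)$. Taylor's theorem and telescoping give
$$\sum_{t=n}^{2n-1}\frac{d_t^2}{2(|N_t|+|d_t|+1/n)}\le f(N_{2n})-\sum_{t=n}^{2n-1}f'(N_t)\,d_t . \tag{17}$$
We estimate both sides on $\mathcal G_n\cap\{J_{2n}\le j\}$.

*The right side.* We have $|\eta|j\le\sqrt{Kj\ell}$. So (9) gives $|N_t|\le C\sqrt{j\ell}$ for $n\le t\le 2n$. Consequently $|f'(N_t)|\le C\ell$ and $f(N_{2n})\le C\ell^{3/2}\sqrt j$. By (4), $\sum_tv_{t+1}^2\le2j$. Substituting (5) splits the sum on the right of (17) into three parts. By (F1), with high probability, the shock part satisfies
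$$\Big|\sum_t\frac{f'(N_t)v_{t+1}}{1+h_{t+1}}\,\varepsilon_{t+1}\Big|\le C\sqrt{\ell(1+\ell^2j)} .$$
The other two parts are at most, in absolute value,
$$C\ell|\eta|j\qquad\text{and}\qquad C\ell\sqrt{\ell/n}\sum_t|v_{t+1}|\le C\ell\sqrt{\ell/n}\sqrt{2nj}.$$
The right side of (17) is therefore at most $C\ell^{3/2}\sqrt j$.

*The left side.* We claim that $|N_t|\le Cjs_t$. If $s_t<s_*$, this follows from (3) and (7). Otherwise it follows from $|N_t|\le C\sqrt{j\ell}\le Cj$.

Call $t$ *active* if
$$|v_{t+1}|\ge s_t/2\qquad\text{and}\qquad|\varepsilon_{t+1}+\eta v_{t+1}-e_t\cdot x_{t+1}|\ge\sigma/2 .$$
For active $t$, (5) gives $|d_t|\ge\sigma s_t/8$. Each summand on the left of (17) is increasing in $|d_t|$. If $t$ is active and $s_t\ge1/n$, its summand is thus at least $cs_t/j$. It follows that
$$\sum_{t\text{ active}}s_t\le1+C(j\ell)^{3/2}.$$

Apply (F3) first to $v_{t+1}$ given $\mathcal F_t$, and then to the second expression given $\mathcal F_t$ and $x_{t+1}$. This shows that $\mathbb P\{t\text{ active}\mid\mathcal F_t\}\ge c$. By (F2), $\sum_{t\text{ active}}s_t\ge c\Lambda-C\ell$ with high probability. Combining the two bounds proves the lemma. ∎

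### A.3. Proof of Theorem 3

#### A.3.1. Part (a)

On $\mathcal G_t$, (3) and (10) give
$$\|\vartheta_t-\theta\|^2\le C\big(\|e_t\|^2+M_t^2/J_t^2\big). \tag{18}$$
By (9) and Proposition 1, the regret in period $t+1$ is at most $Ct^{-1/3}\log^{7/3}t$. Summing proves the first bound.

Now let $\eta\ne0$ and $t_\eta=\lceil C\eta^{-6}L_\eta^7\rceil$. Take $C$ so large that $t\eta^6\ge C_0\log^7t$ for all $t\ge t_\eta$. By the first bound, the first $t_\eta$ periods cost at most $C\eta^{-4}L_\eta^7$.

For later periods, put $R_t=\sum_{i\le t}(p_i-p^*(\theta,x_i))^2$ and
$$z_i'=z_i-\frac{\gamma\cdot x_i}{2|\beta|}=\delta(\beta)+p_i-p^*(\theta,x_i).$$
Replacing $z_i$ by $z_i'$ does not change the regression residuals. Hence
$$M_t=\sum_{i\le t}z_i'\varepsilon_i-\sum_{i\le t}z_i'\,e_t\cdot x_i,\qquad\sum_{i\le t}z_i'^2\le C\eta^2t+2R_t .$$
The first sum in $M_t$ is a martingale. The square of the second is at most $C(\eta^2t+R_t)\,t\|e_t\|^2$. On $\mathcal G_t$ we have $t\|e_t\|^2\le C\log t$. We also have
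$$\mathbb E[t\|e_t\|^2;\mathcal G_t]\le Ct^{-1}\,\mathbb E\Big\|\sum_{i\le t}x_i\varepsilon_i\Big\|^2\le C.$$
Using the first bound of the theorem for $\mathbb ER_t$, we obtain
$$\mathbb E[M_t^2;\mathcal G_t]\le C\big(\eta^2t+t^{2/3}\log^{10/3}t\big).$$
By (18) and Proposition 1, for $t\ge t_\eta$ the regret in period $t+1$ is at most
$$C\big(\eta^{-2}t^{-1}+\eta^{-4}t^{-4/3}\log^{10/3}t+t^{-2}\big).$$
Summing proves the second bound. ∎

#### A.3.2. Part (b)

Let $Q_t=\sum_{i\le t}z_i^2$, $j=n^{1/3}$ and $B=\ell^2n^{1/6}$. In Steps 1–3 the true parameter is $\theta^\circ=(\beta_0,0)$, so $\eta=0$ and $N_t=M_t$. We show that there is a constant $K_2$ such that, for large $n$,
$$\mathbb P_{\theta^\circ}\{Q_n\le K_2B^2\}\ge2/3 . \tag{19}$$

*Step 1: the covariate coefficients are small.* Let $t_1=\lceil\ell^4\rceil$. Apply Proposition 1 at time $t_1$, with $\Theta'=\{\theta^\circ\}$. With probability $1-o(1)$ we have $J_{t_1}\ge\ell^{5/4}$ and $\mathcal G_n$ holds. Then $|\hat\beta_t-\beta_0|\le C\ell^{-1/8}$ for $t_1\le t\le n$. Writing $W_t=\|A_tw_t\|$, we get from (3)
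$$\|q_t\|\le C\sqrt{\ell/t}+C\ell^{-1/8}W_t/t .$$
For $i>t_1$ we have $x_iz_i=\delta_{i-1}x_i+x_ix_i^\top q_{i-1}$. The terms $\delta_{i-1}x_i$ are bounded martingale differences. By Azuma's inequality, with high probability their partial sums up to $t$ are at most $C\sqrt{t\ell}$ for all $t\le n$. Thus, for large $n$,
$$W_t\le C_1\ell^2\sqrt t+\frac14\sum_{i=t_1}^{t-1}\frac{W_i}{i}.$$
Induction gives $W_t\le2C_1\ell^2\sqrt t$, and so
$$\|w_t\|+\|q_t\|\le C\ell^2/\sqrt t,\qquad t_1\le t\le n. \tag{20}$$
Let $\tau$ be the first $t\in[t_1,n]$ at which (8), (9) or (20) fails, with $\tau=\infty$ if there is none. Then $\mathbb P\{\tau>n\}\to1$.

*Step 2: $N_t$ stays of order $B$.* Let $\tau_1$ be the first $t$ with $J_t\ge j$. Since $J_t\le Ct$, we have $\tau_1\ge cj>t_1$. Let $E=\{\tau_1<\tau\wedge n\}$. If $\tau>n$ and $E$ fails, then $J_n\le j+C$.

Define $\rho_t=j\ell^2/\sqrt t$ and $Y_t=(N_t^2+\rho_t^2)^{1/2}$. On $E$ we have $J_{\tau_1}\le j+C$ and $Y_{\tau_1}\le CB$.

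Fix $t$ with $\tau_1\le t<\tau\wedge n$. By (3) and (20), $s_t\le CY_t/j$. By (5) and (10),
$$|d_t|\le C\min\{1,Y_t/j\}\,(1+|\varepsilon_{t+1}|). \tag{21}$$
Since $x_{t+1}$ is centered and $h_{t+1}\le C/t$,
$$\big|\mathbb E[d_t\mid\mathcal F_t]\big|\le|(q_t-w_t)^\top\Sigma e_t|+C/t\le C\ell^{5/2}/t . \tag{22}$$

The function $F(y)=(y^2+\rho_t^2)^{1/2}$ is 1-Lipschitz, and $F''=\rho_t^2/F^3$. Within distance $Y_t/2$ of $N_t$ we therefore have $F''\le8\rho_t/Y_t^2$. As $\rho_{t+1}\le\rho_t$,
$$Y_{t+1}-Y_t\le\frac{N_t}{Y_t}d_t+\frac{4\rho_td_t^2}{Y_t^2}+2|d_t|\,\mathbf 1\{|d_t|>Y_t/2\}.$$
By (21) and $Y_t\le Cn$, the last term has conditional mean at most $Cne^{-cj^2}\le1/n$. Hence
$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le\frac{C\ell^{5/2}}t+\frac{C\ell^2}{j\sqrt t}.$$
These bounds sum to at most $CB$ over $t\le n$.

Let $\tau_2$ be the minimum of $\tau$, $n$, and the first $t\ge\tau_1$ with $|N_t|\ge K_3B$. Optional stopping gives $\mathbb E[Y_{\tau_2};E]\le CB$, with $C$ independent of $K_3$. Fix $K_3$ so large that
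$$\mathbb P\big(E\cap\{|N_{\tau_2}|\ge K_3B\}\big)\le1/10 . \tag{23}$$

*Step 3: the information stays of order $B^2$.* For $\tau_1\le t<\tau_2$, (4), (5) and (22) give
$$\mathbb E[N_{t+1}^2-N_t^2\mid\mathcal F_t]\ge\frac{\sigma^2}2\,\mathbb E[J_{t+1}-J_t\mid\mathcal F_t]-\frac{CB\ell^{5/2}}t .$$
On $E$, (21) gives $|N_{\tau_2}|\le CB+C\max_{i\le n}|\varepsilon_i|$. Thus $\mathbb E[N_{\tau_2}^2;E]\le CB^2$, and optional stopping yields $\mathbb E[J_{\tau_2};E]\le CB^2$.

On $E\cap\{\tau>n\}$ we have $\tau_2=n$ outside the event in (23). By Markov's inequality, with probability at least $4/5-o(1)$ we have both $\tau>n$ and $J_n\le CB^2$. On this event, (20) gives
$$Q_n=J_n+w_n^\top A_nw_n\le CB^2+C\ell^4.$$
This proves (19).

*Step 4: change of measure.* Let $\theta=(\beta_0+\eta,0)$ with $|\eta|$ small, and put $n=\lfloor c_3\eta^{-6}L_\eta^{-12}\rfloor$. For a small enough constant $c_3$, we have $\eta^2K_2B^2\le\sigma^2/9$.

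Stop the experiment at time $n$, or just before observing the first demand $D_t$ for which $Q_t>K_2B^2$. The stopped data determine the event in (19). The mean demands under $\theta^\circ$ and $\theta$ differ by $\eta z_t$. So the Kullback–Leibler divergence between the two laws of the stopped data is at most $\eta^2K_2B^2/(2\sigma^2)\le1/18$. Pinsker's inequality gives
$$\mathbb P_\theta\{Q_n\le K_2B^2\}\ge2/3-1/6=1/2.$$
Finally, $(z_t-\delta(\beta))^2\ge\delta(\beta)^2/2-z_t^2$. For $T\ge\eta^{-6}\ge n$ we conclude that
$$\Delta^{\pi^g}_\theta(T)\ge\frac{|\beta|}2\Big(\frac{n\,\delta(\beta)^2}2-K_2B^2\Big)\ge c\,\eta^{-4}L_\eta^{-12}.\qquad∎$$

### A.4. Proof of Theorem 4

With $m=0$ we have $J_t=\sum_{i\le t}z_i^2$ and $N_t=J_t(\hat\beta_t-\beta_0)$. We can write $z_{t+1}=k_tN_t$, where $k_t$ is $\mathcal F_t$-measurable and $|k_t|\le C/J_t$. Then
$$N_{t+1}=N_t\,(1+k_t\varepsilon_{t+1}+\eta k_t^2N_t).$$
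Let $r=\sigma^2/(8|\eta|)$. For all real $y$ we have $|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3$. So if $|N_t|\le r$ and $J_t\ge j_0$, with $j_0$ large enough,
$$\mathbb E\big[|N_{t+1}|^{1/2}\mid\mathcal F_t\big]\le|N_t|^{1/2}\big(1-\sigma^2k_t^2/16+C|k_t|^3\big)\le|N_t|^{1/2}.$$
Enlarge $j_0$ so that $r/j_0\le|\eta|/2$.

Whenever $z_t\ne0$, the conditional law of $\hat\beta_t$ given the past is a nondegenerate Gaussian. Choose an integer $t_0\ge j_0/\delta(b_{\max})^2$. With positive probability, $\hat\beta_1,\dots,\hat\beta_{t_0}$ all exceed $b_{\max}$ and $|N_{t_0+1}|\le r/4$. On this event $J_{t_0+1}\ge j_0$.

From then on, $|N_t|^{1/2}$ is a nonnegative supermartingale until $|N_t|$ first exceeds $r$. By the maximal inequality, it never exceeds $r$ with conditional probability at least $1/2$. In that case $|\tilde\beta_t-\beta_0|\le|\eta|/2$ for all $t>t_0$. Since $\delta(\cdot)$ is strictly increasing, the price stays a fixed distance from the optimal price forever. ∎
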